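# Subexponential Inference in Hierarchical Clustering of Jets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jet is a spray of particles produced by an unobserved binary tree of splittings. Its marginal likelihood is a sum over all $(2N-3)!!$ hierarchies of its $N$ constituents, which the cluster trellis of Greenberg et al. evaluates in $O(3^N)$ time. We show that exponential time is unnecessary. For the Ginkgo jet model, on every jet of polynomial dynamic range, the partition function and the marginal of any cluster can be computed to any inverse polynomial relative error in deterministic time $\exp(\sqrt N\,\mathrm{polylog}\,N)$. The posterior can be sampled to the same accuracy in the same time. For every fixed $\eta>0$, a hierarchy whose log likelihood is within $\eta$ per particle of the maximum can be found in quasi-polynomial time. These results hold for a class of potentials that also contains the gluon splitting kernel and scalar tree amplitudes. Over that class, the exponent $1/2$ is optimal under the Exponential Time Hypothesis.

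## 1 Introduction

Reconstructing a jet is a hierarchical clustering problem. A quark or gluon splits repeatedly in two, and a detector records only the leaves of the resulting tree. Optimal classification of jets and maximum likelihood tuning of a shower model both require summing the likelihood over all trees [3]. We use the framework of Greenberg et al. [1].

**Definition 1 (Energy-based Hierarchical Clustering).** A *hierarchy* $\mathtt H$ on a finite set $X$ is a rooted binary tree with unordered children and leaf set $X$. Each node is identified with its *cluster* of leaves. Given a symmetric potential $\psi>0$ on pairs of disjoint nonempty subsets, put

$$\phi(\mathtt H)=\prod_{\text{siblings }\{L,R\}}\psi(L,R),\qquad Z(X)=\sum_{\mathtt H}\phi(\mathtt H),\qquad P(\mathtt H|X)=\frac{\phi(\mathtt H)}{Z(X)}.$$

A *sub-hierarchy* is a hierarchy on a subset of $X$.

**Definition 2 (Jet).** A *particle* is a vector $x=(E,p_1,p_2,p_3)$ with squared mass $t(x)=E^2-|p|^2\ge0$ and light-cone energy $w(x)=E+p_3>0$. Put $z(x)=(p_1,p_2)/w(x)$ and $\sigma(x)=t(x)/w(x)$. A *jet of range* $\Delta\ge2$ is a family $X=\{x_i\}_{i=1}^N$ of $N\ge2$ rational particles such that, for all $i\ne j$,

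$$w(x_i)\in[1/\Delta,\Delta],\quad |z(x_i)|\le\Delta,\quad \sigma(x_i)\in\{0\}\cup[1/\Delta,\Delta],\quad \sigma(x_i+x_j)\ge1/\Delta .$$

For a cluster $S$, write $x_S=\sum_{i\in S}x_i$, $t_S=t(x_S)$, and similarly $w_S,\sigma_S$.

If the momenta are $b$-bit integers and no pair has zero total mass, then $\log\Delta=O(b)$. The triple $(w,z,\sigma)$ determines $x$, and the function

$$Q_x(\zeta)=w|\zeta-z|^2+\sigma=(E+p_3)|\zeta|^2-2\zeta\cdot(p_1,p_2)+(E-p_3),\qquad\zeta\in\mathbb R^2,$$

is linear in $x$. Thus $w,z,\sigma$ combine as the weight, centroid and sum of squares of points in the plane. In particular, $\sigma$ and $t=w\sigma$ are superadditive.

The Ginkgo model, in the form used in [1], has a parameter $\lambda>0$ and the potential

$$\psi(L,R)=\Big(\frac{\lambda}{1-e^{-\lambda}}\Big)^2\frac1{t_P^2}\exp\Big(-\lambda\,\frac{t_L+t_R}{t_P}\Big),\qquad P=L\cup R. \tag{1}$$

We need only three of its properties. Let $\xi(x,x')=(w(x),w(x'),t(x),t(x'),t(x+x'))$.

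**Definition 3 (Regular Potential).** For an integer $K\ge8$, a potential $\psi=e^{-\mathcal E}$ is *$K$-regular* on $X$ if the following hold.

- **(R1) Boundedness.** $|\mathcal E(L,R)|\le K$.
- **(R2) Smoothness.** Given $\xi_0\in\mathbb Q_{\ge0}^5$ and an integer $b\ge1$, one can compute a rational polynomial $q$ of degree at most $Kb$ such that $|q(\xi(x_L,x_R))-\mathcal E(L,R)|\le2^{-b}$ whenever $\xi_0/2\le\xi(x_L,x_R)\le2\xi_0$ coordinatewise. This takes time polynomial in $K$, $b$ and the input length.
- **(R3) Regrouping.** If $S,A,B$ are disjoint and nonempty and $t_{S\cup A\cup B}\le(1+1/K)t_S$, then
$$\psi(A,B)\,\psi(S,A\cup B)\ge8\,\psi(S,A)\,\psi(S\cup A,B).$$

Condition (R3) says that two emissions that barely change the mass of a cluster prefer to join each other first. Ginkgo is $K$-regular on every jet, with $K=O(\lambda+\log(N\Delta))$ (§4).

The cluster trellis makes exact inference practical for about 20 particles [1], while jets typically have 10 to 100 [2]. Larger jets have been treated with sparse trellises, A\* search, reinforcement learning and sequential Monte Carlo [1, 2, 4, 5]. To our knowledge, no method has been proved accurate in subexponential time.

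**Contributions of this Paper.** For Ginkgo with fixed $\lambda$, and with $\Delta$ and $1/\epsilon$ polynomial in $N$, we obtain the following worst-case guarantees.

- **Partition Function and Marginals** to relative error $\epsilon$, in time $\exp(\sqrt N\,\mathrm{polylog}\,N)$.
- **Posterior Samples** to total variation distance $\epsilon$, in the same time.
- **MAP Inference** to additive error $\eta N$ in log likelihood, in time $\exp((\eta^{-1}\log N)^{O(1)})$.

We also prove that no sparse cluster trellis achieves the first guarantee, and that the square root is conditionally optimal for regular potentials. Running times omit a factor polynomial in the bit length of the input.

## 2 Multipole Trellis

Fix a jet $X$, a $K$-regular potential and a rational $\epsilon\in(0,1/2]$. Put

$$\ell=K+\log_2(N\Delta/\epsilon).$$

### 2.1 Trellis Data Structure

The cluster trellis has a vertex for every subset of $X$. Our vertices are indexed by rounded momenta and do not record which particles a cluster contains. A rounded momentum serves only to select a polynomial approximation of $\psi$. That polynomial is then evaluated at the true momenta, using their moments.

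Both the rounding error and the number of moments grow with the height of the tree, so we first bound the height.

**Proposition 1.** *There is an explicit $D=O(\ell^2)$ such that hierarchies of height greater than $D$ have total posterior probability at most $\epsilon/2$.*

The proof is in §A.1.

**Rounding.** Let $\theta=1/(100D)$. The map $\mathrm{up}$ rounds $w$ and $\sigma$ up to integer powers of $1+\theta$. It keeps $z$, and it keeps $\sigma$ when $\sigma=0$. For an integer *level* $j$, the map $\pi_j$ keeps $w,\sigma$ and rounds both coordinates of $z$ down to multiples of

$$r(x,j)=2^{\,j-\lceil\log_4w(x)\rceil},\qquad\text{so that}\quad 4^{j-1}<w(x)\,r(x,j)^2\le4^j. \tag{2}$$

The grids are nested, so $\pi_{j'}\pi_j=\pi_{j'}$ for $j'\ge j$. Two momenta are added at the coarsest level at which rounding is negligible for their sum:

$$J(x,x')=\max\{j:\ \sigma(\pi_jx+\pi_jx')\ge4^j/\theta^2\}.$$

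Let $j_0$ be the least integer with $4^{j_0}\ge20N\Delta^3/\theta^2$.

**Cells.** A *net* is a set $\Omega\subseteq\{z(x_i)\}_i$ that contains, for each $i$, a point $\zeta_i$ with $w(x_i)|z(x_i)-\zeta_i|^2\le\sigma(x_i)$. The set of all $z(x_i)$ is always a net. Fix a net of size $M\le N$.

The *halo* of a pair $(j,x)$ is the closed axis-parallel square with centre $z(x)$ and side $32\,r(x,j)/\theta$. The pair is a *cell* if its halo meets $\Omega$ and

$$|j|\le j_0,\quad x=\pi_jx=\mathrm{up}(x),\quad w(x)\in[\tfrac1{2\Delta},2N\Delta],\quad\sigma(x)\in\{0\}\cup[\tfrac1{2\Delta},4N\Delta^3].$$

Its *type* is $(j,w(x),\sigma(x))$. There are $\ell^{O(1)}$ types, each with $O(M/\theta^2)$ cells. Cells are related in two ways.

- *Coarsening:* $(j',x')\preceq(j,x)$ if $j'\le j$ and $x=\pi_jx'$.
- *Merging:* $((j,x),(j,x'))\to(j,\pi_j\mathrm{up}(x+x'))$ if $J(x,x')=j$.

**Sketches.** Each sub-hierarchy $T$ of height at most $D$ receives a level $j_T$ and a sketch $\hat x_T$. For a leaf, $\hat x_T=\mathrm{up}(x_i)$, and $j_T$ is the largest $j$ with $\sigma(\hat x_T)\ge4^j/\theta^2$. A massless leaf has $j_T=-j_0$. If $T$ has children $L,R$, put

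$$j_T=J(\hat x_L,\hat x_R),\qquad \hat x_T=\mathrm{up}(\pi_{j_T}\hat x_L+\pi_{j_T}\hat x_R).$$

For $j_T\le j\le j_0$, write $c_j(T)=(j,\pi_j\hat x_T)$. Put $c(T)=c_{j_T}(T)$.

**Lemma 1.**

*(a) Sketches are well defined, $|j_T|\le j_0$, levels do not decrease from child to parent, and every $c_j(T)$ is a cell.*

*(b) Let $T$ have children $L,R$, and let $\max(j_L,j_R)\le j\le j_0$. Then $c_j(L)$ and $c_j(R)$ merge if and only if $j=j_T$. In that case they merge into $c(T)$, and $\xi(\pi_j\hat x_L,\pi_j\hat x_R)$ is coordinatewise within a factor 2 of $\xi(x_L,x_R)$.*

*(c) The halos of the cells in any coarsening or merge have a common point.*

See §A.2 for the proof.

**Surrogate potential.** Let $\delta=\epsilon/(2N)$. For each ordered merging pair of cells $(c',c'')$, apply (R2) at the invariants $\xi_0$ of their two momenta, with $b=\lceil\log_2(10/\delta)\rceil$. Replace $e^{-q}$ by a Taylor polynomial in $q$ of degree $O(\ell)$ with relative error at most $\delta/10$ on $|q|\le K+1$. Then multiply by $1-\delta/2$.

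The result is a polynomial $p_{c',c''}(x,x')$ in the eight momentum components, of degree at most $k=\ell^{O(1)}$. At a node $T$ with children $L,R$, let $c'=c_{j_T}(L)$ and $c''=c_{j_T}(R)$, and assign the weight

$$\tfrac12\big(p_{c',c''}(x_L,x_R)+p_{c'',c'}(x_R,x_L)\big).$$

By Lemma 1(b), this lies between $(1-\delta)\psi(L,R)$ and $\psi(L,R)$. Let $\tilde\phi(T)$ be the product of these weights over the internal nodes of $T$. Then

$$(1-\epsilon/2)\,\phi(T)\le\tilde\phi(T)\le\phi(T)\qquad\text{if $T$ has height at most }D. \tag{3}$$

### 2.2 Computing the Partition Function

To support sampling, we allow $X$ to be partitioned into fixed sub-hierarchies $T_1,\dots,T_m$, called *blocks*. Each block has a set $I_i$ of permitted depths, all at most $D-\mathrm{height}(T_i)$, and a formal variable $y_i$. By default, the blocks are the leaves and $I_i=\{0,\dots,D\}$.

The trellis has vertices $B_{c,d,\mu}$ and $V_{c,d,\mu}$ for each cell $c$, depth $0\le d\le D$ and multi-index $\mu\in\mathbb N^4$ with $|\mu|\le kd$. It also has an output vertex $F$. Each vertex represents a polynomial in the $y_i$:

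$$\begin{aligned}
B_{c,d,\mu}&=\sum_{i:\,c(T_i)=c,\ d\in I_i}\tilde\phi(T_i)\,x_{T_i}^\mu\,y_i+\sum_{(c',c'')\to c}\ \sum_{\nu,\nu'}\gamma_{c',c''}^{\mu,\nu,\nu'}\,V_{c',d+1,\nu}\,V_{c'',d+1,\nu'},\\
V_{c,d,\mu}&=\sum_{c'\preceq c}B_{c',d,\mu},\qquad\qquad F=\sum_cB_{c,0,0}.
\end{aligned}\tag{4}$$

Here $\gamma_{c',c''}^{\mu,\nu,\nu'}$ is the coefficient of $x^\nu x'^{\nu'}$ in $\frac12(x+x')^\mu p_{c',c''}(x,x')$. The quadratic terms are omitted when $d=D$.

**Proposition 2.** *The coefficient of $y_1\cdots y_m$ in $F$ is the sum of $\tilde\phi(\mathtt H)$ over all hierarchies that contain every block at a permitted depth.*

The proof is in §A.3. The trellis has only $M\ell^{O(1)}$ vertices, but we must still extract this coefficient, which ensures that each particle is used exactly once.

A *layout of width $\tau$* assigns the vertices and variables to the nodes of a rooted tree, subject to two conditions. For each term of each equation, its factors and the left-hand vertex lie on one root-to-leaf path. Each root-to-leaf path carries at most $\tau$ vertices and variables.

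**Proposition 3.** *Consider an acyclic system of equations whose terms are rational multiples of products of one or two vertices or variables, with $m\le N$ variables. Given a layout of width $\tau$, the coefficient of $y_1\cdots y_m$ in the output can be computed exactly in time $(N+1)^{O(\tau)}$ times a polynomial in the size of the system and layout.*

Layouts come from quadtrees. The *host* of a cell is the smallest square of the quadtree that contains its halo. By Lemma 1(c), related cells have nested hosts. Given $0<\rho\le1/8$, call a cell *bad* if the side of its host exceeds $1/\rho$ times the side of its halo, and *good* otherwise.

**Proposition 4.** *There is an explicit family of $2^{O(\ell)}$ quadtrees such that each cell is bad in at most a $32\rho$ fraction of them. In each of them, every root-to-leaf path hosts at most $\ell^{O(1)}/\rho$ good cells.*

These two propositions are proved in §A.4 and §A.5.

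> **Algorithm 1** `PartitionFunction`$(X)$
> 1. Build the system (4) and set $\rho=1/(8\lceil\sqrt M\rceil)$.
> 2. Choose a quadtree from Proposition 4 with the fewest bad cells. Keep only hosts and their ancestors.
> 3. Place the vertices of good cells at their hosts. Place $F$ and the vertices of bad cells at the root.
> 4. Place each $y_i$ at its own new child of the node carrying $c(T_i)$.
> 5. Return the coefficient computed by Proposition 3.

**Theorem 1.** *Algorithm 1 deterministically returns $\tilde Z$ with $(1-\epsilon)Z(X)\le\tilde Z\le Z(X)$, in time*

$$\exp\big(\sqrt M\,\ell^{O(1)}\big)\le\exp\big(\sqrt N\,\ell^{O(1)}\big).$$

**Corollary 1.** *If every particle has Lorentz factor $E/\sqrt t\le\Gamma$, then time $\exp(\Gamma\,\ell^{O(1)})$ suffices.*

The proofs are in §A.6.

### 2.3 Computing Marginals

Let $X/S$ be the jet in which the cluster $S$ is replaced by the single particle $x_S$. As observed in [1], $S$ is a cluster with probability $Z(S)Z(X/S)/Z(X)$, and a sub-hierarchy $T$ on $S$ occurs with probability $\phi(T)Z(X/S)/Z(X)$.

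The inherited potentials on $S$ and $X/S$ are $K$-regular, both jets have range at most $2N\Delta^3$, and $\phi(T)$ can be approximated using (R2). A single particle has $Z=1$. Applying Theorem 1 with accuracy $\epsilon/8$ gives the following.

**Corollary 2.** *The marginal probability of any cluster or sub-hierarchy, however small, can be computed to relative error $\epsilon$ in time $\exp(\sqrt N\,\ell^{O(1)})$.*

### 2.4 Sampling from the Posterior Distribution

The coefficients in (4) can be negative, so the top-down sampler of [1] does not apply. We instead fix the depths of the leaves and assemble the tree from below. Each option is chosen with probability proportional to the value of Algorithm 1 on the resulting blocks and depths.

> **Algorithm 2** `Sample`$(X)$
> 1. For each leaf in turn, choose and fix its depth.
> 2. While several blocks remain, take the first block of greatest depth $d$. Choose another block of depth $d$, and join the two into a block of depth $d-1$.

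**Theorem 2.** *Algorithm 2 runs in expected time $\exp(\sqrt M\,\ell^{O(1)})$. Its output law $\hat P$ satisfies $\hat P(\mathtt H)\le P(\mathtt H|X)/(1-\epsilon)$ for all $\mathtt H$. In particular, $\hat P$ is within total variation distance $\epsilon$ of the posterior.*

See §A.7 for the proof.

### 2.5 Lower Bounds

The sparse cluster trellis of [1] keeps a chosen family of clusters and sums over hierarchies built from them. No such choice can give Theorem 1.

**Proposition 5.** *For Ginkgo on $N$ identical massive particles, a sparse cluster trellis with $v$ vertices captures posterior mass at most $3v/\binom N{\lceil N/3\rceil}$.*

The next bound applies to all deterministic algorithms. It uses a potential with finitely many narrow resonances.

**Theorem 3.** *There are a constant $C$ and a finite set $G\subset\mathbb N$ with the following property. On jets with $w(x_i)=1$, $z(x_i)\in\mathbb Z^2$, $\sigma(x_i)\in\mathbb Z_{>0}$ and $\Delta=O(N)$, the potential*

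$$\psi(L,R)=\frac1{w_P}\Big(1+N^C\,\mathbf 1[w_P=20,\ t_P\in G]\Big) \tag{5}$$

*is $O(\log N)$-regular. Unless the Exponential Time Hypothesis (ETH) fails, for no $\alpha>0$ can its partition function be approximated within a factor 2 in deterministic time $\exp(O(N^{1/2-\alpha}))$.*

Both statements are proved in §A.8.

## 3 Sparse Multipole Trellis

The factor $\sqrt N$ comes from keeping the bad cells. Deleting them reduces the width to $\ell^{O(1)}/\rho$, at a small cost per particle.

### 3.1 Building Strategy

Set $\epsilon=1/2$ and fix a quadtree. Each node $T$ of a hierarchy *uses* the cell $c(T)$. An internal node also uses the two cells merged there. Call a sub-hierarchy *intact* if all cells used by its nodes are good.

Delete from (4) all bad cells and the terms of all blocks that are not intact. We join the surviving pieces with a small constant weight $\kappa=3^{-K}/N$. Define

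$$\phi^\circ(T)=\mathbf 1[T\text{ intact}]\,\tilde\phi(T)+\omega(T),$$

where $\omega(T)=1/N$ for a leaf and $\omega(T)=\kappa\,\phi^\circ(L)\phi^\circ(R)$ if $T$ has children $L,R$. Add the vertices

$$W_d=\sum_{c\text{ good}}B_{c,d,0}+\sum_{i:\,d\in I_i}\omega(T_i)\,y_i+\frac\kappa2\,W_{d+1}^2\qquad(0\le d\le D), \tag{6}$$

omitting the last term when $d=D$. The output is now $W_0$.

### 3.2 Computing the MAP Hierarchical Clustering

Run Algorithm 2 on the sparse trellis for a power $\psi^\beta$, always taking the most probable option. This gives part (c) below.

**Theorem 4.** *Let $\eta\in(0,1]$ and $\ell=K+\log_2(2N\Delta)$. In time $\exp((\ell/\eta)^{O(1)})$ one can*

*(a) compute $\ln Z(X)$ to additive error $\eta N$;*

*(b) sample from a law $\hat P$ with $\hat P(\mathtt H)\le e^{\eta N}P(\mathtt H|X)$ for all $\mathtt H$, so that $\mathrm{KL}(\hat P\,\|\,P)\le\eta N$;*

*(c) find $\mathtt H$ with $\ln\phi(\mathtt H)\ge\max_{\mathtt H'}\ln\phi(\mathtt H')-\eta N$.*

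*Parts (a) and (c) are deterministic, and the time in (b) is expected time.*

The proof is in §A.9.

## 4 Applications

**Probabilistic Models.** We consider three potentials.

- *Ginkgo jets:* the potential (1), with $\lambda$ rational.
- *Gluon cascades:* the leading-order collinear kernel for $g\to gg$,
$$\psi(L,R)=\frac{(1-f(1-f))^2}{f(1-f)\,t_P},\qquad f=w_L/w_P .$$
- *Scalar amplitudes:* $\psi(L,R)=1/t_P$. Up to couplings and a phase, $t_XZ(X)$ is the sum of all tree diagrams for the decay of an off-shell particle into $X$ in massless cubic scalar theory.

**Results.** The algorithms of §2 and §3 apply to all three, with no assumption on how the jet was generated.

**Proposition 6.** *On every jet of range $\Delta$, Ginkgo is $O(\lambda+\log(N\Delta))$-regular, and the other two potentials are $O(\log(N\Delta))$-regular.*

See §A.10 for the proof.

## 5 Related Work

The model, the $O(3^N)$ trellis and the contraction formulas for marginals are due to Greenberg et al. [1]. A\* search on the trellis [2] has the same worst-case bound. Reinforcement learning [4] and sequential Monte Carlo [5] have been evaluated empirically, and the estimators of [5] are unbiased and consistent. When $\psi(L,R)$ factors into functions of $L$, $R$ and $L\cup R$, subset convolution [6] gives $2^NN^{O(1)}$ arithmetic operations.

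In amplitude computations, the trellis recursion corresponds to that of Berends and Giele [7]. It takes polynomial time for one fixed ordering of the particles and exponential time without one. Zhang [8] reduces the permanent to the exact evaluation of gluon and graviton amplitudes. That paper also approximates a particular gluon weight in polynomial time when the angles are strongly ordered. We treat positive sums and need no angular ordering.

Several of our tools are borrowed. Rounded positions with moments follow the fast multipole method [9], and the choice of a merge level resembles well-separated pair decompositions [10]. Shifted quadtrees follow Arora [11], deleting a small random part follows Baker [12], and square-root separators for planar objects of bounded overlap are classical [13]. Proposition 3 is a variable elimination argument in the spirit of algorithms for permanents of low-rank, bounded-treewidth and structured matrices [14, 15, 16]. Algorithm 2 is an instance of sampling by self-reduction [17]. The new ingredients are the height bound and the geometrically local trellis, which preserves the weight of every shallow hierarchy up to relative error $\epsilon$.

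## 6 Conclusion

The marginal likelihood of a Ginkgo jet can be approximated to high relative accuracy, and its posterior sampled, in subexponential time. The maximum log likelihood per particle has a quasi-polynomial additive approximation scheme.

There are three limitations. First, the powers of $\ell$ are large, so the results are asymptotic and we claim no speedup at collider multiplicities. Second, Theorem 3 concerns the class of regular potentials, and the potential (1) itself might admit a faster algorithm. Third, we do not treat the sharp mass cutoff or the modified splitting densities of later versions of Ginkgo [3, 5].

## A Appendix

By Definition 2, every cluster $S$ with at least two particles satisfies

$$1/\Delta\le w_S\le N\Delta,\qquad 1/\Delta\le\sigma_S\le Q_{x_S}(0)\le2N\Delta^3. \tag{7}$$

### A.1 Proof of Proposition 1

Fix a leaf. In a hierarchy where it has depth $d$, let $S_0\subset\dots\subset S_d=X$ be the clusters containing it, and put $A_i=S_i\setminus S_{i-1}$. Call $i\in\{1,\dots,d-1\}$ *slow* if $t_{S_{i+1}}\le(1+1/K)t_{S_{i-1}}$. By telescoping and (7),

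$$\sum_{i=2}^{d-1}\ln\frac{t_{S_{i+1}}}{t_{S_{i-1}}}\le2\ln(2N^2\Delta^6).$$

Every term is nonnegative, and a position that is not slow contributes at least $1/(2K)$. So at most $d_0=1+\lceil4K\ln(2N^2\Delta^6)\rceil$ positions are not slow.

At a slow position, replace the cluster $S_i$ by $A_i\cup A_{i+1}$. The leaf now has depth $d-1$. Only two factors of $\phi$ change, and by (R3) their product grows by a factor of at least 8. Each resulting hierarchy arises from at most $2(d-1)$ pairs (hierarchy, position), since it suffices to specify $i$ and which child of the new cluster was $A_i$.

Let $Z_d$ be the total weight of the hierarchies in which the leaf has depth $d$. Double counting gives

$$8(d-1-d_0)Z_d\le2(d-1)Z_{d-1}.$$

Hence $Z_d\le Z_{d-1}/2$ for $d>2d_0$, and the depth exceeds $2d_0+s$ with probability at most $2^{-s}$. A union bound over the leaves proves the claim with $D=2d_0+\lceil\log_2(2N/\epsilon)\rceil$. ∎

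### A.2 Proof of Lemma 1

Write $x\approx_sx'$ if $e^{-s}Q_{x'}\le Q_x\le e^sQ_{x'}$ on $\mathbb R^2$. Since $Q$ is linear, two such relations with the same $s$ can be added. When they are chained, the parameters add. The leading coefficient of $Q$ is $w$ and its minimum is $\sigma$. So $x\approx_sx'$ implies that $w$ and $\sigma$ agree within a factor $e^s$, and $t$ within $e^{2s}$. Also $\mathrm{up}(x)\approx_\theta x$.

The number $\sqrt{Q_{x+x'}(\zeta)}$ is the Euclidean norm of

$$\big(\sqrt w\,(\zeta-z),\ \sqrt{w'}\,(\zeta-z'),\ \sqrt\sigma,\ \sqrt{\sigma'}\big).$$

By (2), applying $\pi_j$ to $x$ and $x'$ changes four coordinates by at most $2^j$ each. Thus $u=\pi_jx+\pi_jx'$ satisfies

$$\Big|\sqrt{Q_u(\zeta)}-\sqrt{Q_{x+x'}(\zeta)}\Big|\le2^{j+1},\qquad\Big|\sqrt{\sigma(u)}-\sqrt{\sigma(x+x')}\Big|\le2^{j+1}. \tag{8}$$

So the inequality defining $J$ fails once $2^j(1/\theta-2)>\sqrt{\sigma(x+x')}$, which makes the merge relation decidable in polynomial time. If $\sigma(x+x')>0$, the inequality holds for all sufficiently negative $j$, and $J(x,x')$ exists.

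Now let $j=J(x,x')$. The inequality fails at $j+1$. Applying (8) to the pair $\pi_jx,\pi_jx'$ at level $j+1$ gives

$$2^j/\theta\le\sqrt{\sigma(u)}\le2^{j+1}/\theta+2^{j+2}\le3\cdot2^j/\theta. \tag{9}$$

The first difference in (8) is therefore at most $2\theta\sqrt{Q_u(\zeta)}$. As $\theta\le1/100$, this gives $u\approx_{5\theta}x+x'$.

**(a)** By induction on the height $h\le D$, the sketch exists and $\hat x_T\approx_{(6h+1)\theta}x_T$. Indeed, the hypothesis and (7) give $\sigma(\hat x_L+\hat x_R)>0$, and one merge adds $5\theta+\theta$ to the error. In particular, both $\hat x_T$ and $u=\pi_{j_T}\hat x_L+\pi_{j_T}\hat x_R$ are $\approx_{0.1}x_T$.

Together with (7) and (9), this gives $|j_T|\le j_0$ for internal nodes. For leaves it follows from Definition 2. A child $L$ that is not a massless leaf has $\sigma(\hat x_L)\ge4^{j_L}/\theta^2$, so $j_T\ge j_L$ by superadditivity of $\sigma$. For a massless leaf, $j_L=-j_0\le j_T$.

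It remains to show that the halo of $c_j(T)$ meets $\Omega$. For each particle, $w(x_i)|\zeta-\zeta_i|^2\le2Q_{x_i}(\zeta)$. Sum this over the leaves of $T$ at $\zeta=z(\hat x_T)$. Some $\zeta_i$ then satisfies

$$|z(\hat x_T)-\zeta_i|^2\le2e^{0.2}\,\sigma(\hat x_T)/w(\hat x_T).$$

By (9), or by the definition for leaves, $\sigma(\hat x_T)\le16\cdot4^j/\theta^2$ for $j\ge j_T$. By (2), the distance is thus at most $13r/\theta$, where $r=r(\hat x_T,j)$. Rounding moves each coordinate by less than $r$, so $\zeta_i$ lies in the halo.

**(b)** Since the grids are nested, the pairs $(\hat x_L,\hat x_R)$ and $(\pi_j\hat x_L,\pi_j\hat x_R)$ satisfy the inequality defining $J$ at the same levels $j'\ge j$. So one pair has $J=j$ exactly when the other does. The merged cell is $c(T)$ by definition. The invariants agree within a factor $e^{0.2}<2$.

**(c)** In a coarsening, both halos contain the centre of the finer cell. In a merge of $(j,x)$ and $(j,x')$, put $u=x+x'$. By (9),

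$$w(x)\,|z(x)-z(u)|^2\le Q_u(z(u))=\sigma(u)\le9\cdot4^j/\theta^2 .$$

By (2), $|z(x)-z(u)|\le6r(x,j)/\theta$, and likewise for $x'$. The centre of the merged cell is a rounding of $z(u)$. So all three halos contain $z(u)$. ∎

### A.3 Proof of Proposition 2

Let $U$ be a nonempty set of blocks. We claim that the coefficient of $\prod_{i\in U}y_i$ in $B_{c,d,\mu}$ is $\sum_T\tilde\phi(T)\,x_T^\mu$. The sum is over the sub-hierarchies $T$ that are built from exactly the blocks in $U$, have $c(T)=c$, and put every block at a permitted depth when their root is at depth $d$. Such $T$ have height at most $D-d$.

We use downward induction on $d$. Given the claim for $B$, nesting of the grids gives the same statement for $V_{c,d,\mu}$, with the condition $c(T)=c$ replaced by "$j_T\le j$ and $c_j(T)=c$", where $j$ is the level of $c$.

No vertex has a constant term, so for $|U|=1$ only the first sum in (4) contributes, and the claim holds. For $|U|\ge2$ and $d=D$, both sides vanish. For $|U|\ge2$ and $d<D$, the induction hypothesis and the definition of $\gamma$ show that the coefficient is

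$$\sum_{(L,R)}\ \sum_j\ \tfrac12\,\tilde\phi(L)\,\tilde\phi(R)\,(x_L+x_R)^\mu\;p_{c_j(L),c_j(R)}(x_L,x_R).$$

Here $(L,R)$ ranges over ordered pairs of permitted sub-hierarchies at depth $d+1$ that partition $U$, and $j$ ranges over the levels at which their cells merge into $c$. All required moments are present, because $|\mu|+k\le k(d+1)$.

Let $T$ have children $L,R$. By Lemma 1, exactly one level contributes if $c(T)=c$, and none otherwise. The two orders of the children together give $\tilde\phi(T)x_T^\mu$. This proves the claim. Taking $d=0$ and $\mu=0$ and summing over $c$ proves the proposition. ∎

### A.4 Proof of Proposition 3

Each term $e$ of the system has a left-hand vertex $h(e)$, a coefficient $\gamma_e$ and a monomial $b(e)$ of degree one or two. Start from the output $F$ and substitute the equations in topological order. When the turn of a vertex $A$ comes, the multinomial theorem replaces $A^{n_A}$ by

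$$\sum\ n_A!\prod_{e:\,h(e)=A}\frac{(\gamma_e\,b(e))^{n_e}}{n_e!},$$

summed over the nonnegative $n_e$ with total $n_A$. So the desired coefficient is

$$\sum_{(n_e)}\ \prod_An_A!\ \prod_e\frac{\gamma_e^{n_e}}{n_e!},\qquad n_A=\sum_{e:\,h(e)=A}n_e. \tag{10}$$

The sum is over those $(n_e)$ for which the formal monomial $F\prod_eb(e)^{n_e}$ has exponent $n_A$ in each $A$ and exponent 1 in each $y_i$. Substitution never lowers the total degree, and the final degree is $m$. Hence every $n_A\le N$.

Introduce a second indeterminate $\bar A$ for each vertex. Then (10) is obtained from the product

$$F\cdot\prod_e\ \sum_{n=0}^N\frac{\big(\gamma_e\,\overline{h(e)}\,b(e)\big)^n}{n!}$$

by applying, for every vertex and variable, the commuting linear maps

$$\bar A^nA^{n'}\mapsto n!\,\mathbf 1[n=n'\le N],\qquad y_i^n\mapsto\mathbf 1[n=1].$$

Assign each factor of the product to the deepest layout node carrying one of its symbols, and process the layout from the leaves up. At each node, multiply its factors and the polynomials received from its children, discarding monomials with an exponent above $N$. Then apply the maps for the symbols at that node and pass the result to the parent.

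This is valid because every factor containing a symbol is assigned within the subtree of that symbol's node. Each intermediate polynomial involves only symbols on one path, so it has at most $(N+1)^{2\tau}$ terms. All coefficients have the common denominator $\prod_eN!\,\mathrm{den}(\gamma_e)^N$ and polynomial bit length. ∎

### A.5 Proof of Proposition 4

Choose a power of two $R=2^{O(\ell)}$ such that every halo lies in $[-R,R]^2$ and has side at least $1/R$. For each $s\in R^{-1}\mathbb Z\cap[0,2R)$, quarter the square $[s-4R,s+4R)^2$ recursively into half-open squares, down to side $1/R$. This gives $2R^2$ quadtrees of height $O(\ell)$.

Consider a halo of side $a$, and let $L$ be the largest power of two not exceeding $a/(4\rho)$. Then $L>a/(8\rho)\ge1/R$. If $L>2R$, then $a/\rho>8R$ and the cell is never bad.

Otherwise, the cell can be bad only if one of the two coordinate projections of its halo meets $s+L\mathbb Z$. For uniform $s$, the residue of $s$ modulo $L$ is uniform on the multiples of $1/R$. So each projection meets this set with probability at most $(aR+1)/(LR)\le2a/L\le16\rho$.

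Next, fix a square and a type. The cells of that type have a common halo side $a$, and their centres lie on a grid of mesh $a\theta/32$. If the square hosts a good cell of that type, its side lies in $(a,a/\rho]$. It is therefore subdivided, and the halo meets one of its two midlines. So the centre lies in one of two strips of width $a$ and length at most $a/\rho$. These contain $O(1/(\rho\theta^2))$ grid points. Summing over the types and over the $O(\ell)$ squares of a path gives the bound. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

By Proposition 2, $\tilde Z$ is the sum of $\tilde\phi$ over the hierarchies of height at most $D$. Proposition 1 and (3) give $(1-\epsilon/2)^2Z\le\tilde Z\le Z$.

Quadtree squares with a common point are nested, so by Lemma 1(c) Algorithm 1 builds a valid layout. By Proposition 4, the chosen quadtree has at most $32\rho M\ell^{O(1)}$ bad cells. Each cell carries $\ell^{O(1)}$ vertices. The width is therefore $(\rho M+1/\rho)\,\ell^{O(1)}=\sqrt M\,\ell^{O(1)}$, and Proposition 3 gives the running time.

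For the corollary, put $h=\sqrt{\sigma/w}$ for each particle. Then $2E=w(1+|z|^2+h^2)$ and $\sqrt t=wh$, so $1+|z|^2+h^2\le2\Gamma h$. Hence $1/(2\Gamma)\le h\le2\Gamma$ and $|z|^2\le2\Gamma h$.

Group the particles by $g=\lfloor\log_2h\rfloor$ and by the grid square of side $2^{g-1}$ containing $z$. One point from each group gives a net. There are $O(\Gamma2^{-g})$ groups for each $g$, so $M=O(\Gamma^2)$. ∎

### A.7 Proof of Theorem 2

At each step, the options partition the hierarchies consistent with the earlier choices. This is clear in step 1. In step 2, the sibling of a deepest block is a union of blocks. If it contained two or more, they would be deeper still. So it is a single block of the same depth.

By Proposition 2, the conditional probabilities telescope to $\tilde\phi(\mathtt H)/\tilde Z$, which is at most $P(\mathtt H|X)/(1-\epsilon)$. There are fewer than $2N$ choices, each with at most $N$ options, since depths are less than $N$. All probabilities are rational and can be realized exactly with fair bits in expected polynomial time. ∎

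### A.8 Proofs of Proposition 5 and Theorem 3

**Proposition 5.** Descending from the root through larger children shows that every hierarchy has a cluster of size $s\in[N/3,2N/3]$. A hierarchy has at most three clusters of any such size. By symmetry, a given $s$-set is therefore a cluster with probability at most $3/\binom Ns\le3/\binom N{\lceil N/3\rceil}$. Take a union bound over the vertices. ∎

**Theorem 3: regularity.** On the jets in question, $w_P=|P|$ and

$$t_P=|P|\sum_{i\in P}\sigma(x_i)+\sum_{\{i,j\}\subseteq P}|z(x_i)-z(x_j)|^2\in\mathbb Z. \tag{11}$$

Condition (R1) is immediate. For (R2), approximate $\ln w_P$ as in §A.10. On the box $[\xi_0/2,2\xi_0]$, either the indicator in (5) vanishes identically or $(w_P,t_P)$ lies in the fixed finite set $\{1,\dots,80\}\times\{1,\dots,4\max G\}$. In the second case, the indicator equals an interpolating polynomial of constant degree.

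For (R3), the hypothesis and $\sigma_{S\cup A\cup B}\ge\sigma_S>0$ give $|A\cup B|\le|S|/K$. For $K>10$ this forces $|S|>20$, so the right side of (R3) contains no resonance. The ratio of the two products is then at least $|S\cup A|/|A\cup B|\ge K\ge8$.

**The source problem.** We use the quasi-linear PCP theorem [19, 20] in its bounded-occurrence form [21]. There are constants $\gamma_0,B>0$ and a polynomial-time map from 3CNF formulas with $n_0$ clauses to 3CNF formulas with $n\le n_0(\log n_0)^{O(1)}$ clauses, with these properties:

- each variable occurs in at most $B$ clauses;
- satisfiable formulas remain satisfiable;
- if the input is unsatisfiable, every assignment violates at least $\gamma_0n$ clauses of the output.

Under ETH, satisfiability of the input cannot be decided in time $2^{o(n_0)}$ [18].

**Tiles.** Form a grid with a row for each variable and a column for each clause. It has $m\le3n^2$ sites. A *state* of a site is a truth value together with a pointer to one of the three literals of its clause. Discard the state if the indicated literal belongs to the variable of that row and is false under the truth value. Each site keeps between three and six states.

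Two states *conflict* if they are distinct states of one site, are at adjacent sites of a row and differ in truth value, or are at adjacent sites of a column and differ in pointer. A state has at most $5+6+8=19$ conflicts.

Create one particle for each conflicting pair, located at the site of either member. The *tile* of a state consists of the particles of its conflicts, padded to size 20 with private particles at its site. Two tiles are disjoint exactly when their states do not conflict. Each particle lies in one or two tiles, so $20m\le N\le120m$.

A *packing* is a set of disjoint tiles. If the formula is satisfiable, some packing has $m$ tiles. Conversely, suppose a packing leaves $s$ sites empty. Rows with no empty site define truth values. These satisfy every clause whose column, and whose variables' rows, have no empty site. At most $(B+1)s$ clauses remain. So in the unsatisfiable case, $s\ge\gamma_0n/(B+1)$.

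The empty sites cut the rows and columns into at most $4n+2s$ segments, and each segment carries one truth value or pointer. In the unsatisfiable case, the number of packings with $s$ empty sites is therefore at most $m^s3^{4n+2s}\le N^{C_1s}$, for a constant $C_1$.

**Momenta.** Let $g_i\in\mathbb Z^2$ be the site of particle $i$. Each site has at most 120 particles. So we can greedily assign *names* from a fixed finite set such that particles within distance 56 have distinct names. The *colour* of a particle consists of its name and the list of name sets of the tiles containing it. Number all possible colours $1,\dots,C_0$, and give a particle of colour $\chi$ the parameters

$$w=1,\qquad \sigma=21^\chi,\qquad z=21^{C_0+2}g_i .$$

This jet has range $O(N)$. For a set $P$ of 20 particles, (11) shows that $t_P$ determines both the multiset of colours in $P$ and $\Sigma=\sum_{\{i,j\}\subseteq P}|g_i-g_j|^2$. Let $G$ consist of the values encoding that $\Sigma\le760$ and that the name set of $P$ is on the list of one of its members. This finite set does not depend on the formula.

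A tile has diameter at most 2 in the grid, so $\Sigma\le4\binom{20}2=760$ and its squared mass lies in $G$. Conversely, suppose $t_P\in G$. Then some member of $P$ lies in a tile $P'$ with the same name set. All of $P\cup P'$ is within distance $\sqrt{760}<28$ of that member, so its names are distinct and $P=P'$. The resonances of (5) are thus exactly the tiles.

**The gap.** Let $U_j$ be the sum of $\prod_P1/|P|$ over the hierarchies that contain $j$ given disjoint 20-sets as clusters. By symmetry, it does not depend on the sets. It can be computed in polynomial time by the trellis recursion, since a cluster above these sets matters only through how many of them, and how many other particles, it contains.

Distinct clusters of equal size in a hierarchy are disjoint. Expanding (5) therefore gives

$$Z(X)=\sum_{\text{packings }\mathcal M}N^{C|\mathcal M|}\,U_{|\mathcal M|}.$$

We claim that $U_j\le N^{C_2}U_{j+1}$ for $j<m$ and a constant $C_2$. Take a further disjoint 20-set. Prune 19 of its leaves, and replace the last by a fixed hierarchy on the set. This map is at most $(2N)^{19}$-to-one and preserves the $j$ given clusters. Pruning does not decrease the weight. The ancestors of the last leaf have distinct sizes, so the replacement multiplies the weight by at least

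$$20^{-20}\prod_{i=1}^N\frac i{i+20}=20^{-20}\Big/\binom{N+20}{20}.$$

This proves the claim.

Take an integer $C\ge C_1+C_2+1$. If the formula is satisfiable, then $Z\ge N^{Cm}U_m$. Otherwise,

$$Z\le N^{Cm}U_m\sum_{s\ge1}N^{-s}<\tfrac14N^{Cm}U_m .$$

A factor 2 approximation distinguishes these cases. Since $N\le n_0^2(\log n_0)^{O(1)}$, time $\exp(O(N^{1/2-\alpha}))$ is $2^{o(n_0)}$. ∎

### A.9 Proof of Theorem 4

**(a) and (b).** If $\eta N<6$, use Theorems 1 and 2 with $\epsilon=\eta/2$. So assume $\eta N\ge6$.

After the deletions, the induction in §A.3 holds with $T$ restricted to intact sub-hierarchies. The same induction applied to (6) shows that the coefficient of $y_1\cdots y_m$ in $W_0$ is the sum of $\phi^\circ$ over the permitted hierarchies. Let $Z^\circ$ be this sum for the default blocks.

Place the $W_d$ at the root and the good cells at their hosts. Place each $y_i$ at a new child of the host of $c(T_i)$. This layout has width $\ell^{O(1)}/\rho$.

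By (R1), $9^{-K}\psi/N\le\kappa\le\psi/N$ for every split. Let $u(T)$ be the number of nodes of $T$ whose sub-hierarchy is not intact, and let $n(T)<2N$ be the number of all its nodes. Induction on $T$ gives

$$(9^KN)^{-u(T)}\,\tilde\phi(T)\le\phi^\circ(T)\le(1+1/N)^{n(T)}\phi(T)\le e^2\phi(T). \tag{12}$$

A hierarchy makes fewer than $4N$ uses of cells, and these do not depend on the quadtree. One use of a bad cell spoils at most $D+1$ nodes. So by Proposition 4, the average of $u(\mathtt H)$ over the quadtrees is at most $128\rho N(D+1)$.

By (12) and Jensen's inequality,

$$\ln Z^\circ\ge\ln\tilde Z-\ln(9^KN)\ \mathbb E_{\mathtt H\sim\tilde\phi/\tilde Z}\,[u(\mathtt H)].$$

Choose $\rho=\eta/\ell^{O(1)}$ with $128\rho(D+1)\ln(9^KN)\le\eta/2$. Compute $Z^\circ$ for every quadtree and keep the largest. Since $\tilde Z\ge Z/2$ and $\eta N\ge6$,

$$\ln Z-\eta N+2\le\ln Z^\circ\le\ln Z+2.$$

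This proves (a). Algorithm 2 on this system samples from $\hat P=\phi^\circ/Z^\circ$, which is at most $e^{\eta N}P$ by (12). This proves (b).

**(c)** Let $\beta=\lceil(1+2\ln N)/\eta\rceil$. The potential $\psi^\beta$ is $\beta K$-regular: (R1) and (R3) are immediate, and (R2) follows by requesting $b+\lceil\log_2\beta\rceil\le\beta b$ bits.

Run the sampler of (b) for $\psi^\beta$ with accuracy parameter 1, always taking the most probable option. There are fewer than $2N$ choices among at most $N$ options each, so the output has $\hat P(\mathtt H)\ge N^{-2N}$. Hence

$$\phi(\mathtt H)^\beta\ge e^{-N}N^{-2N}\sum_{\mathtt H'}\phi(\mathtt H')^\beta\ge e^{-\beta\eta N}\max_{\mathtt H'}\phi(\mathtt H')^\beta .$$

Taking logarithms proves (c). ∎

### A.10 Proof of Proposition 6

**(R1)** This follows from Definition 2, (7), $t_L+t_R\le t_P$ and $1\le\lambda/(1-e^{-\lambda})\le1+\lambda$.

**(R2)** The gluon kernel equals

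$$\frac{(w_L^2+w_Lw_R+w_R^2)^2}{w_L\,w_R\,(w_L+w_R)^2\,t_P}.$$

So, apart from a constant and the Ginkgo term $\lambda(t_L+t_R)/t_P$, each of the three energies is a fixed linear combination of terms $\ln g(\xi)$. Here $g$ has nonnegative coefficients and degree at most two.

On the box $[\xi_0/2,2\xi_0]$, the quantity $v=1-g(\xi)/(4g(\xi_0))$ lies in $[0,15/16]$, and

$$\ln g(\xi)=\ln\big(4g(\xi_0)\big)-\sum_{n\ge1}\frac{v^n}n,\qquad\frac1{g(\xi)}=\frac1{4g(\xi_0)}\sum_{n\ge0}v^n.$$

(If $g(\xi_0)=0$, no split lies in the box.) Truncation gives geometrically small absolute error in the first series and geometrically small relative error in the second. Use the second with $g=t_P$. Since $t_L+t_R\le t_P$, it suffices to keep $O(b+\log(2+\lambda))$ terms and round the constants to rationals.

**(R3)** Let $P=S\cup A\cup B$, with $t_P\le(1+1/K)t_S$. Superadditivity gives $t_{A\cup B}\le t_S/K\le t_{S\cup A}/K$. We bound the ratio

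$$\frac{\psi(A,B)\,\psi(S,A\cup B)}{\psi(S,A)\,\psi(S\cup A,B)}.$$

For $\psi=1/t_P$, it equals $t_{S\cup A}/t_{A\cup B}\ge K$.

For Ginkgo, the mass fraction in the exponent of (1) is at least $1-1/K$ at both splits in the denominator, and at most 1 at both splits in the numerator. The ratio is thus at least $K^2e^{-2\lambda/K}$, which exceeds 8 when $K\ge\max(8,\lambda)$.

For gluons, the factor $(1-f(1-f))^2$ lies in $[9/16,1]$, and the remaining factors have ratio exactly $\sigma_{S\cup A}/\sigma_{A\cup B}$. Since $w_P\ge w_S$, we have $\sigma_P\le(1+1/K)\sigma_S$. Superadditivity then gives $\sigma_{A\cup B}\le\sigma_{S\cup A}/K$. The ratio is thus at least $(9/16)^2K$, which exceeds 8 when $K\ge26$. ∎
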